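# How much causality matters for prediction: only the strongest manipulated link counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can fail when effects of its target are manipulated after training, and the causal graph tells us how to repair it. We determine how much is lost when the graph is unknown. Consider a binary target with any number of children in an otherwise sparse, positive causal Bayesian network. Suppose that $k$ children are manipulated, each linked to the target with strength at most $s\le1$. From training data alone, the minimax excess squared error has order $\min\{1,(ks)^2\}$. Ignoring causality attains this order, so causal discovery cannot improve on it. With unlabeled data from the manipulated population, the minimax error has order $s^2$, however many variables are manipulated. For discrete networks we attain this bound in polynomial time from polynomially many samples, without faithfulness and without knowing the graph or the manipulated variables. If each feature is manipulated independently with probability $p$, the expected error is $O(p)$ regardless of the number of children.

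**Keywords:** causal discovery, prediction, interventions, domain adaptation

## 1. Introduction

A predictor is often used in a population where some variables have been manipulated since it was trained. Someone who knows the causal graph and the manipulated variables can compute the new optimal predictor from the training distribution. This is a standard reason for doing causal discovery. Yet methods that ignored causality were competitive in the Causation and Prediction Challenge (Guyon et al., 2008), and later benchmarks have given similar results (Nastl and Hardt, 2024).

Tillman and Spirtes (2010) explained the challenge results as a tradeoff. Only manipulated children of the target bias a predictor that uses the whole Markov blanket. Causal methods remove that bias, but pay for it in sampling error and parametric assumptions. In their simulations the advantage of causal knowledge grew with the number of manipulated children. Their comparison was with particular predictors that made no adjustment, so it leaves open how much error is unavoidable for *every* method that lacks the true graph.

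We answer this question, up to constant factors, for a binary target in a sparse network. Suppose that $k$ children are manipulated and each had a link of strength at most $s\le1$ to the target. With unlimited data, the worst case excess squared error has the following order.

| Information used | Excess error |
|---|---|
| Training data, ignoring causality | $\min\{1,(ks)^2\}$ |
| Training data, the Markov equivalence class, and the manipulation | $\min\{1,(ks)^2\}$ |
| Training data and unlabeled test data | $s^2$ |
| Training data, the true graph, and the manipulated variables | $0$ |

The third line is the main result. Once unlabeled test data are used, errors due to causal ignorance stop accumulating. At the population level this holds for discrete and continuous features with no parametric form. For discrete features with probabilities bounded below, it holds uniformly in finite samples and in polynomial time. By contrast, causal effects in general have no uniformly consistent estimator, even under faithfulness (Robins et al., 2003).

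Much subsequent work seeks predictors that are stable across manipulations, using causal knowledge or several environments (Magliacane et al., 2018; Subbaswamy et al., 2019; Pfister et al., 2021; Kühne et al., 2026). Our benchmark is the Bayes predictor of the manipulated population itself. Kostin et al. (2026) quantify the value of causal knowledge in linear regression with labeled test data. Guarantees with unlabeled test data have used linear models (Chen and Bühlmann, 2021), a shift confined to few features (Chen et al., 2022), or stable features that are informative and conditionally independent of the others (Eastwood et al., 2023). We allow every feature to be manipulated.

The closest techniques come from latent class models. Three conditionally independent views identify a hidden label up to relabeling (Kruskal, 1977; Allman et al., 2009). Anandkumar et al. (2012) and Gordon et al. (2023) obtain such views by conditioning on Markov boundaries, and Mazaheri et al. (2023) recover an unknown graph for generic parameters. We borrow this idea. Those results require nondegenerate views and leave the two labels interchangeable. Our main tool for both difficulties is a pair of identities that the optimal *manipulated* predictor satisfies in the *training* population, whatever the graph and the manipulation.

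Section 2 gives definitions. Section 3 proves the population results. Section 4 gives the algorithm and applies it to random manipulations. Section 5 discusses what remains open.

## 2. Formal preliminaries

The *target* is $T\in\{0,1\}$. The *features* $X=(X_1,\dots,X_n)$ are identified with their indices, and each takes values in a finite set or a real interval. A *causal Bayesian network* consists of a DAG $\mathcal G$ on these $n+1$ nodes and a *mechanism* for each node, which is its conditional density given its parents. Mechanisms are assumed positive, bounded and continuous. Their product is the training distribution $P$. There are no hidden variables, and we do not assume faithfulness.

We call $\mathcal G$ *$d$-sparse*, for an integer $d\ge2$, if every node has at most $d$ parents and every feature has at most $d$ children. The set $\mathbf{Ch}$ of children of $T$ may have any size.

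A *manipulation* replaces the mechanism of each feature in a set $\mathbf Z$ by a mechanism that does not depend on $T$. The new mechanism may depend on the feature's other parents. This includes randomized perfect manipulations of any features and imperfect manipulations of non-children. We write $Q$ for the manipulated distribution and $Q_X$ for its marginal on the features. A *model* is a tuple $\mathcal M=\langle\mathcal G,P,\mathbf Z,Q\rangle$ with $\mathcal G$ $d$-sparse.

Let $\lambda(x)$ and $\ell(x)$ be the log odds of $T=1$ given $X=x$ under $P$ and $Q$. Let $f_T$ be the log odds of $T=1$ given its parents. For $v\in\mathbf{Ch}$, writing $pa_v$ for the values of its parents other than $T$, let
$$f_v(x)=\log\frac{P(x_v\mid pa_v,T=1)}{P(x_v\mid pa_v,T=0)} .$$
The factorizations of $P$ and $Q$ give
$$\lambda=f_T+\sum_{v\in\mathbf{Ch}}f_v,\qquad \ell=f_T+\sum_{v\in\mathbf{Ch}\setminus\mathbf Z}f_v. \tag{1}$$
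All norms are supremum norms. The *strength* of the link to $v$ is $s_v=\|f_v\|$. We let $s(\mathcal M)$ be the largest strength of a manipulated child, or $0$ if there is none.

With $\sigma(u)=1/(1+e^{-u})$, the optimal predictor after the manipulation is $\sigma(\ell)$. The *excess squared error* of a predictor $\varphi$ with values in $[0,1]$ is
$$R(\varphi)=E_Q\big[(\varphi(X)-\sigma(\ell(X)))^2\big].$$
The *manipulated Markov blanket* is the set of features on which $\ell$ depends.

A *family* is a node together with its parents, and two features are *neighbors* if they share a family. A feature $v$ lies in at most $d+1$ families, so its set of neighbors $\mathbf{Ne}_v$ has size at most $D=d(d+1)$. Put $\mathbf{Ne}_v^+=\mathbf{Ne}_v\cup\{v\}$. Under $P$ and $Q$, the law of $X_v$ given all other nodes depends only on $T$ and the neighbors of $v$. Features with disjoint sets $\mathbf{Ne}^+_v$ are therefore independent given $T$ and any set of other features that includes all their neighbors.

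Fix a reference value $o=(o_1,\dots,o_n)$. The *increment* $\partial_vh(x)$ of a function $h$ is $h(x)$ minus its value when $x_v$ is replaced by $o_v$. Writing $x^{(v)}=(x_1,\dots,x_v,o_{v+1},\dots,o_n)$, we have
$$h(x)-h(o)=\sum_v\partial_vh(x^{(v)}). \tag{2}$$
If $y$ denotes the values of the neighbors of $v$, Bayes' rule gives
$$\partial_v\ell(x)=\log\frac{Q(x_v\mid y,T=1)}{Q(x_v\mid y,T=0)}-\log\frac{Q(o_v\mid y,T=1)}{Q(o_v\mid y,T=0)} . \tag{3}$$
The log odds of $T$ given any set of features containing $\mathbf{Ne}_v^+$ have this same increment. The corresponding statements hold for $P$ and $\lambda$. Since $x_v$ occurs in at most $d+1$ terms of (1),
$$\|\partial_v(\lambda-\ell)\|\le2(d+1)\,s(\mathcal M). \tag{4}$$

A model is *$\delta$-positive* if all features have finitely many values and every mechanism, old or new, is at least $\delta$. Then each feature has at most $1/\delta$ values, and each term of (1) is bounded by $\log(1/\delta)$. Every assignment to $r$ nodes has probability at least $\delta^r$, and the conditional probabilities in (3) are at least $\delta^{d+1}$.

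For $\delta\le1/4$, $0<s\le1$ and $n\ge2k\ge2$, let $\mathfrak M(k,s)$ be the class of $\delta$-positive models with at most $k$ manipulated children and $s(\mathcal M)\le s$. The table in section 1 refers to this class. In examples, $T$ is uniform, $\tau=2T-1$, and unused features are isolated fair coins.

## 3. Identification of predictions under manipulations

Some error is unavoidable with just two variables. Let $X_1\in\{\pm1\}$ and $P(\tau,x_1)=(1+a\tau x_1)/4$, where $a=\tanh(s/2)$, and manipulate $X_1$ to be uniform. If $T$ causes $X_1$, the link has strength $s$ and the optimal prediction is $1/2$. If $X_1$ causes $T$, the optimal prediction is $(1+ax_1)/2$. The two models have the same $P$, $\mathbf Z$ and $Q_X$, so every method has excess error at least $a^2/16$, which has order $s^2$, in one of them.

Without test data these errors add up, even if causal discovery succeeds perfectly.

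**Theorem 1** *Every model in $\mathfrak M(k,s)$ satisfies $R(\sigma(\lambda))\le\min\{1,(ks/4)^2\}$. Conversely, $\mathfrak M(k,s)$ contains two models with Markov equivalent graphs, the same faithful $P$, the same $\mathbf Z$ and the same new mechanisms, such that every predictor has excess error at least $c\min\{1,(ks)^2\}$ in one of them. Here $c>0$ is an absolute constant.*

**Proof** The upper bound follows from (1) and $\sigma'\le1/4$.

For the lower bound put $\theta=\min\{1,ks\}$, $a=1/(8\sqrt k)$ and $b=\theta a$. Take $k$ pairs $(Z_i,W_i)\in\{\pm1\}^2$ that are independent given $T$, with
$$P(z,w\mid\tau)=\tfrac14(1+a\tau w+bzw).$$
Both graphs have edges from $T$ to every $Z_i$ and $W_i$. The first has $Z_i\to W_i$ and the second has $W_i\to Z_i$, so they are Markov equivalent. Manipulate each $Z_i$ to equal $+1$ with probability $3/4$. In the first model $Z_i$ has strength $0$. In the second its mechanism is $\frac12(1+bzw/(1+a\tau w))$, which has strength at most $3ab<s$. All the original mechanisms are at least $3/8$.

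After the manipulation, $W_i$ has law $\frac12(1+a\tau w+bz_iw)$ in the first model and $\frac12(1+a\tau w)$ in the second. Their log odds therefore differ by
$$\ell'-\ell=\sum_i2w_i\Big[\operatorname{artanh}a-\operatorname{artanh}\frac a{1+bz_iw_i}\Big].$$
Since $a,b\le1/8$, the mean value theorem shows that the $i$th term has the sign of $z_i$ and magnitude between $\frac{16}9ab$ and $\frac73ab$.

Let $\nu$ be the product distribution in which the $Z_i$ have their manipulated law and the $W_i$ are uniform. By Markov's inequality, with $\nu$-probability at least $1/4$, at least two thirds of the $z_i$ equal $+1$. In that case $\ell'-\ell\ge\frac{11}{27}kab\ge\theta/192$.

For each model and each value of $T$, the manipulated features have a density $\prod_i(1+u_iw_i)$ relative to $\nu$, where $u_i$ does not depend on $w$ and $\sum_iu_i^2\le1/16$. Given $z$, Chebyshev's inequality shows that all four sums $\sum_iu_iw_i$ lie in $[-1,1]$ with probability at least $3/4$. All four densities then lie in $[e^{-2},e^2]$, so $|\ell|,|\ell'|\le4$. Hence every $\varphi$ satisfies
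$$R(\varphi)+R'(\varphi)\ge\tfrac3{16}\,e^{-2}\cdot\tfrac12\big(\sigma'(4)\,\theta/192\big)^2 .$$

Finally, faithful distributions are dense among those that factor according to a given DAG (Meek, 1995). The quantity $\inf_\varphi(R+R')$ is continuous in $P$, and the constraints on $P$ above hold strictly. A small perturbation therefore makes $P$ faithful and keeps half of the bound. ■

Thus ignoring causality is minimax optimal, up to a constant, among all methods that build their predictor without test data. The two models in the proof do have different distributions $Q_X$. To exploit this we need two lemmas. The first gives $T$ different values along different edges, a device familiar from edge interventions (Shpitser and Tchetgen Tchetgen, 2016).

**Lemma 2** *In every model,*
$$E_P\big[(1-T)e^{\ell(X)}\big]=P(T=1),\qquad E_P\big[Te^{-\ell(X)}\big]=P(T=0).$$

**Proof** By (1), $P(T=0,x)e^{\ell(x)}$ is the product of all the original mechanisms, with $T$ set to $0$ in those of the manipulated children and to $1$ in all others. Integrate out the descendants of $T$ in reverse topological order. Each of their mechanisms integrates to one, whichever value of $T$ it uses. What remains is the joint density of $T=1$ and the non-descendants of $T$, whose integral is $P(T=1)$. The second identity is symmetric. ■

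The second lemma is a quantitative form of the classical three-view argument.

**Lemma 3** *Let $g_1,g_2,g_3$ be bounded random variables that are independent given a binary variable $T$. Let $\omega=\Pr(T=1)$ and $\pi$ both lie in $[\beta,1-\beta]$, where $\beta>0$. Suppose each of the seven products of one, two or three distinct $g_i$ has expectation within $\xi\ge0$ of $\pi$. If $\xi$ is small enough in terms of $\beta$, then for $T^*=T$ or $T^*=1-T$,*
$$E[g_i\mid T]=T^*+O(\xi)\qquad(i=1,2,3),$$
*with a constant depending only on $\beta$.*

**Proof** Let $e_i=E[g_i\mid T=1]-E[g_i\mid T=0]$. The mixed central moments are polynomials in the seven expectations, so
$$\omega(1-\omega)e_ie_j=\pi(1-\pi)+O(\xi)\quad(i\ne j),$$
$$\omega(1-\omega)(1-2\omega)e_1e_2e_3=\pi(1-\pi)(1-2\pi)+O(\xi).$$
By the first line the $e_i$ have a common sign. After replacing $T$ by $1-T$ if necessary, they are positive and each equals $\sqrt{\pi(1-\pi)/(\omega(1-\omega))}+O(\xi)$. The second line becomes $\Psi(\omega)=\Psi(\pi)+O(\xi)$, where $\Psi(u)=(1-2u)/\sqrt{u(1-u)}$. Since $\Psi'\le-4$, we get $\omega=\pi+O(\xi)$. Hence $e_i=1+O(\xi)$ and $E[g_i\mid T=0]=E[g_i]-\omega e_i=O(\xi)$. ■

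**Theorem 4** *Let $\mathcal M$ and $\mathcal M'$ be models with $P=P'$ and $Q_X=Q'_X$. Their graphs and manipulations may differ. Put $K_0=(2D+4)(2D+1)^2$. Then*
$$\|\ell-\ell'\|\le8K_0(d+1)\big(s(\mathcal M)+s(\mathcal M')\big).$$
*If either manipulated Markov blanket has more than $K_0$ members, then $\ell=\ell'$.*

**Proof** In this proof, call two features neighbors if they are neighbors in either graph. Each feature then has at most $2D$ neighbors.

Suppose first that $\ell$ depends on more than $K_0$ features. Each set $\mathbf{Ne}_v^+$ meets at most $(2D+1)^2$ such sets. We can therefore choose $2D+4$ of these features $w_i$ with disjoint sets $\mathbf{Ne}^+_{w_i}$. By (3), each $w_i$ has an assignment $y_i$ to its neighbors at which its two conditional laws under $Q$ differ. So some bounded function $g_i$ of $X_{w_i}$ satisfies $E_Q[g_i\mid T,y_i]=T$.

Take any three of the $w_i$, and condition on values for all other features that agree with the three assignments $y_i$. Under $Q$, the seven products in Lemma 3 all have expectation equal to the conditional probability of $T=1$. They have the same expectations under $Q'$, because $Q_X=Q'_X$. Lemma 3 with $\xi=0$ gives $E_{Q'}[g_i\mid T,y_i]=T^*$ for these three indices. The left side depends only on $i$ and $T$, so the choice of $T^*$ is the same for all triples and all conditioning values.

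Under the same conditioning, for distinct $i,j$ in the triple and any bounded function $u$ of $X_{w_j}$,
$$E_Q[Tu]=E_Q[g_iu]=E_{Q'}[g_iu]=E_{Q'}[T^*u].$$
By conditional independence, the three features have the same joint law with $T$ under $Q$ as with $T^*$ under $Q'$. Thus, for one fixed sign $\epsilon\in\{\pm1\}$, the function $h=\ell'-\epsilon\ell$ vanishes at every $x$ that agrees with at least three of the $y_i$.

Now $\partial_vh$ depends only on $\mathbf{Ne}_v^+$, which meets at most $2D+1$ of the sets $\mathbf{Ne}^+_{w_i}$. Any $x$ can therefore be changed outside $\mathbf{Ne}_v^+$ to agree with three assignments $y_i$ that do not involve $\mathbf{Ne}_v^+$. Hence $\partial_vh=0$ for every $v$. So $h$ is constant, and the constant is zero.

If $\epsilon=-1$, apply Lemma 2 to both models. With $r=P(T=1)/P(T=0)$, it gives
$$E_P[\cosh\ell\mid T=0]=r,\qquad E_P[\cosh\ell\mid T=1]=1/r.$$
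Since $\ell$ is not identically zero, both expectations exceed $1$, a contradiction. So $\ell=\ell'$. The same argument applies with the models exchanged.

In the remaining case $\ell-\ell'$ depends on at most $2K_0$ features. Since $\lambda=\lambda'$, each of its increments is at most $2(d+1)(s(\mathcal M)+s(\mathcal M'))$ in absolute value, by (4). By (2), its supremum and infimum differ by at most the stated bound. Lemma 2 gives $E_P[(1-T)e^\ell]=E_P[(1-T)e^{\ell'}]$, so zero lies between the infimum and the supremum. ■

A fitted network may therefore have many wrong edges and still predict well. It need only be sparse, reproduce both observable distributions, and have weak manipulated links. The bound depends on neither the number of features nor the number of manipulations. Two of its hypotheses cannot be dropped.

**Proposition 5** *Suppose that we allow either (a) manipulations to fixed values, or (b) one feature with arbitrarily many children, with $d=3$. Then for every $s>0$ there are two models with the same $P$, the same $Q_X$, and all manipulated strengths at most $s$, such that every predictor has excess error at least $1/40$ in one of them.*

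**Proof** In both cases choose $a$ small and then $k$ large.

(a) Use the two graphs of Theorem 1 with $P(z,w\mid\tau)=\frac14(1+a\tau w(1-2z))$, and set every $Z_i$ to $+1$. The manipulated strengths are $O(a)$. The law of $W_i$ becomes $\frac12(1-a\tau w)$ in the first model and $\frac12(1+a\tau w)$ in the second. So $Q_X=Q'_X$ and $\ell'=-\ell$. As $k\to\infty$, $|\ell|\to\infty$ in probability, and $\inf_\varphi(R+R')\to1/2$.

(b) Let $V_1,\dots,V_k$ be the positions of a walk from $0$ whose steps $y=\pm1$ have probability $(1+a\tau y)/2$. To make the mechanisms positive, mix each with the uniform distribution on the range of $V_i$, with a small weight $\eta$. Let $H\in\{0,1\}$ have $P(H=1\mid V_k)=\eta e^{V_k-k}$. Manipulate all features to be uniform and independent. The optimal prediction is $1/2$.

Given $H$ and $T$, the $V_i$ form a Markov chain. So $P$ also factors with $H\to T$ and with $H,T,V_{i-1}$ as the parents of $V_i$. Use the same manipulation in this second model. Conditioning on $H=h$ multiplies the probability of a transition from $u$ to $u'$ by
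$$P(H=h\mid V_i=u',\tau)\,/\,P(H=h\mid V_{i-1}=u,\tau).$$
As $\eta\to0$, this tends to $1$ for $h=0$ and to $e^{u'-u}/(\cosh1+a\tau\sinh1)$ for $h=1$. Thus all strengths are $O(a)$ in both models. The odds of $T=1$ given $H=1$ tend to $\big((1+a\tanh1)/(1-a\tanh1)\big)^k$, which is large. The two optimal predictions therefore differ by nearly $1/2$ on the event $H=1$, which has $Q$-probability $1/2$. This gives $R+R'\ge1/16-o(1)$. ■

## 4. Finite sample results

Theorem 4 concerns exact equality of distributions. In a finite sample, weak edges cannot be told from absent ones, and we cannot know how large the Markov blanket is. We now show that the bound survives uniformly. Fix $d$ and $\delta$, and put
$$m=3(2D+1)(D+1),\qquad K=m(D+1)^2 .$$
In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\delta$.

**Theorem 6** *Let $\varepsilon,\alpha\in(0,1/2)$ and $N\ge Cn^{12}\varepsilon^{-5}\log(n/(\varepsilon\alpha))$. There is an algorithm that takes $N$ labeled samples from $P$ and $N$ unlabeled samples from $Q_X$, runs in time polynomial in $N$, and returns a predictor $\varphi$ with the following property. For every $\delta$-positive model $\mathcal M$, with probability at least $1-\alpha$,*
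$$R(\varphi)\le18K^2(d+1)^2\,s(\mathcal M)^2+\varepsilon .$$
*On the same event, $R(\varphi)\le\varepsilon$ if more than $K$ features satisfy $\|\partial_v\ell\|>\sqrt\varepsilon/n$. The algorithm is not given $\mathcal G$, $\mathbf Z$ or $s(\mathcal M)$.*

We first show that the manipulated log odds always point in the right direction on the training population. Define $\operatorname{gap}(h)=E_P[h\mid T=1]-E_P[h\mid T=0]$.

**Lemma 7** *In a $\delta$-positive model, $\operatorname{gap}(\ell)\ge c\sum_{v\in\mathbf{Ch}\setminus\mathbf Z}s_v^2$ and $\operatorname{gap}(\ell)\ge c\max_v\|\partial_v\ell\|^2$.*

**Proof** If two distributions $p,q$ have all masses at least $\beta$, their symmetrized Kullback–Leibler divergence satisfies $\sum(p-q)\log(p/q)\ge\beta\|\log(p/q)\|^2$.

Let $f_0=f_T-\log(P(T=1)/P(T=0))$. This is the log ratio of the two laws of the parents of $T$ given $T$. So $\operatorname{gap}(f_T)$ is their symmetrized divergence, which is at least $\delta^{d+1}\|f_0\|^2$.

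For a child $v$, the numbers $E_P[f_v\mid T=1]$ and $-E_P[f_v\mid T=0]$ are averages over $pa_v$ of the two directed divergences between its mechanisms at $T=1$ and $T=0$. Every value of $pa_v$ has weight at least $\delta^d$ in both averages. So $\operatorname{gap}(f_v)\ge\delta^{d+1}s_v^2$. By (1),
$$\operatorname{gap}(\ell)\ge\delta^{d+1}\Big(\|f_0\|^2+\sum_{v\in\mathbf{Ch}\setminus\mathbf Z}s_v^2\Big).$$
Each $\|\partial_v\ell\|^2$ is at most $4(d+1)^2$ times the largest term in the parentheses. ■

The next lemma recovers increments without finding the graph. It adapts the neighborhood search of Bresler et al. (2013).

**Lemma 8** *Suppose we are given a function $L_S$ of $x_S$ for every set $S$ of at most $2D+1$ features, and that $\|\partial_vL_S-\partial_vh\|\le\xi$ whenever $S\supseteq\mathbf{Ne}_v^+$. Then we can compute in polynomial time, without knowing the neighbors, functions $\Delta_v$ of at most $D+1$ features each with $\|\Delta_v-\partial_vh\|\le3\xi$.*

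**Proof** Choose $S_v\ni v$ of size at most $D+1$ to minimize the maximum of $\|\partial_vL_S-\partial_vL_{S_v}\|$ over all $S\supseteq S_v$ of size at most $2D+1$. The candidate $\mathbf{Ne}_v^+$ shows that the minimum is at most $2\xi$. Put $\Delta_v=\partial_vL_{S_v}$ and compare it with $\partial_vL_S$ for $S=S_v\cup\mathbf{Ne}_v^+$. ■

**Proof of Theorem 6** Put
$$\gamma=\sqrt\varepsilon/n,\qquad\zeta=c_0\gamma^2/n,\qquad\Gamma=3\delta^{-d-1}/\gamma,\qquad\beta=\delta^{6D+1}.$$
The constant $c_0>0$ will be small, and the constants in $O(\cdot)$ do not depend on it. Call a feature *heavy* if $\|\partial_v\ell\|>\gamma$. The algorithm searches the test sample for functions that can stand in for the missing label. It uses them if it finds any, and otherwise uses the training sample alone.

A *grid function* is a function of one feature whose values are multiples of $\zeta/100$ in $[-\Gamma,\Gamma]$. A *witness* consists of a feature $w$, a grid function $g$ of $X_w$, and an assignment $Y$ to a set $B$ of at most $D$ other features. Its *support* is $B\cup\{w\}$. A *panel* is a list of $m$ witnesses with disjoint supports.

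To test a panel, take any three of its witnesses and any assignment $F$ to at most $6D$ features that extends their assignments $Y_i$ and omits their features $w_i$. Among the test cases that satisfy $F$, average each of the seven products of their functions $g_i$. The panel *passes* if, for every such choice, the seven averages lie within $\zeta$ of a common number in $[\beta,1-\beta]$. The algorithm tests all panels, of which there are polynomially many.

*Sampling.* Let $I$ be the set of multiples of $\zeta$ of absolute value at most $1+(n+1)\log(1/\delta)$. It contains a number within $\zeta$ of $\ell(o)$. We work on the event that the following sample averages are all within $\zeta/10$ of their expectations:

- in the test sample, given any assignment to at most $6D$ features, every product of at most three grid functions and every function $\sigma(\ell-\ell(o)+b)$ with $b\in I$;
- in the training sample, the indicator of every assignment to at most $K(D+1)+1$ nodes, and $\ell$ given each value of $T$.

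These are polynomially many fixed functions, each bounded by $O(\gamma^{-3})$, and each conditioning event has probability at least $\beta$. Since $\gamma^{-6}\zeta^{-2}=c_0^{-2}n^{12}\varepsilon^{-5}$, Hoeffding's inequality and a union bound give this event probability at least $1-\alpha$. If a step below is undefined, which can happen only outside this event, the algorithm returns $1/2$.

*Step 1: if more than $K$ features are heavy, some panel passes.* Choose $m$ heavy features $w_i$ with disjoint sets $\mathbf{Ne}^+_{w_i}$. By (3), each has an assignment $Y_i$ to its neighbors and a value $a$ such that the probabilities $p_t=Q(X_{w_i}=a\mid Y_i,T=t)$ differ by at least $\delta^{d+1}\gamma/2$. Let $g_i$ be $(\mathbf 1\{X_{w_i}=a\}-p_0)/(p_1-p_0)$, rounded to the grid.

Given $T$ and any $F$ used in the test, the three functions are independent and their means are within $\zeta/100$ of $T$. So the seven averages are within $\zeta$ of $Q(T=1\mid F)$, which lies in $[\beta,1-\beta]$.

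*Step 2: every passing panel tracks the label.* We show that, for a single choice of $T^*\in\{T,1-T\}$ and every witness $i$,
$$E_Q[g_i\mid T,X_{-w_i}]=T^*+O(\zeta)\quad\text{whenever }Y_i\text{ holds}, \tag{5}$$
where $X_{-w_i}$ denotes all features other than $w_i$.

Let $U_i=B_i\cup\mathbf{Ne}^+_{w_i}$, and call witnesses $i,j$ *far* if $U_i\cap U_j=\emptyset$. If they are not far, the support of $j$ meets $\bigcup_{u\in U_i}\mathbf{Ne}_u^+$, which has at most $(2D+1)(D+1)=m/3$ members. As supports are disjoint, at most $m/3$ witnesses fail to be far from $i$. So for any two witnesses there is a third that is far from both.

For three pairwise far witnesses, choose arbitrary assignments to the sets $U_i\setminus\{w_i\}$ extending the $Y_i$. Their union $F$ is one of the assignments tested, and the three functions are independent given $F$ and $T$. Lemma 3 gives (5) at these assignments, for some choice of $T^*$. That choice is determined by each of the three assignments alone, and they can be varied separately. It is therefore constant for each witness and equal for far witnesses. Since any two witnesses have a common far witness, it is the same for all.

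By (5), the two conditional means of $g_1$ differ by at least $1/2$. The two conditional laws of $X_{w_1}$ thus have total variation distance at least $1/(4\Gamma)$. By (3) their ratio is everywhere at least $\exp(-2\|\partial_{w_1}\ell\|)$, so that distance is at most $2\|\partial_{w_1}\ell\|$. Lemma 7 now gives
$$\operatorname{gap}(\ell)\ge c\gamma^2. \tag{6}$$

*Step 3: the predictor when a panel passes.* Let $\ell^*=\pm\ell$ be the log odds of $T^*$. For each set $S$ of at most $2D+1$ features, choose a witness $i$ whose support misses $S$. Let $L_S(x_S)$ be the logit of the test average of $g_i$ given $x_S$ and $Y_i$. By (5) and positivity, this is within $O(\zeta)$ of the log odds of $T^*$ given $x_S$ and $Y_i$. By the remark after (3), Lemma 8 applies with $h=\ell^*$ and $\xi=O(\zeta)$. By (2),
$$\hat h(x):=\sum_v\Delta_v(x^{(v)})=\ell^*(x)-\ell^*(o)+O(n\zeta).$$

The difference between the training averages of $\hat h$ at $T=1$ and $T=0$ is $\operatorname{gap}(\ell^*)+O(n\zeta)$. Since $n\zeta=c_0\gamma^2$, (6) shows that for small $c_0$ it is negative exactly when $T^*=1-T$. In that case replace $\hat h$ by $-\hat h$ and $g_1$ by $1-g_1$. We may now take $T^*=T$.

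Choose $b\in I$ to minimize the absolute value of the test average of $g_1-\sigma(\hat h+b)$ given $Y_1$, and return $\varphi=\sigma(\hat h+b)$. Writing $a=b-\ell(o)$, this average equals
$$E_Q[\sigma(\ell)-\sigma(\ell+a)\mid Y_1]+O(n\zeta).$$
Some $b\in I$ has $|a|\le\zeta$, and the integrand has constant sign. So the chosen $b$ satisfies $E_Q[\,|\sigma(\ell)-\sigma(\ell+a)|\mid Y_1]=O(n\zeta)$.

To remove the conditioning, consider the map that resets the features in $B_1$ to $Y_1$. Each point has at most $\delta^{-D}$ preimages. The map changes $Q_X(x)$ by a bounded factor and $\ell(x)$ by a bounded amount. Since $\sigma'(u+u')\le e^{|u'|}\sigma'(u)$, it also changes $|\sigma(\ell)-\sigma(\ell+a)|$ by a bounded factor. Hence
$$R(\varphi)\le E_Q|\varphi-\sigma(\ell)|=O(n\zeta),$$
which is at most $\varepsilon$ for small $c_0$. With Step 1, this proves the second claim of the theorem.

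*Step 4: the predictor when no panel passes.* By Step 1, at most $K$ features are heavy. Apply Lemma 8 with $h=\lambda$, taking $L_S$ to be the empirical log odds of $T$ given $x_S$ in the training sample. By (4),
$$\|\Delta_v-\partial_v\ell\|\le\kappa:=2(d+1)s(\mathcal M)+O(\zeta).$$
Let $A$ consist of the $K$ features with the largest $\|\Delta_v\|$, or of all features if $n\le K$. Put $\hat h(x)=\sum_{v\in A}\Delta_v(x^{(v)})$.

If a heavy feature $v$ is outside $A$, then $A$ contains a feature $u$ that is not heavy. In that case $\|\partial_v\ell\|\le\|\Delta_u\|+\kappa\le\gamma+2\kappa$. There are at most $K$ such features $v$, so (2) gives
$$\|\hat h-(\ell-\ell(o))\|\le K\kappa+\sum_{v\notin A}\|\partial_v\ell\|\le\theta:=n\gamma+3K\kappa .$$

Choose $b$ so that $(1-T)e^{\hat h+b}$ and $T$ have equal training averages, and return $\varphi=\sigma(\hat h+b)$. The function $\hat h$ is $O(1)$ and depends on at most $K(D+1)$ features. Therefore $E_P[(1-T)e^{\hat h+b}]=(1+O(\zeta))P(T=1)$. Comparison with Lemma 2 gives $|b-\ell(o)|\le\theta+O(\zeta)$, and so $\|\hat h+b-\ell\|\le2\theta+O(\zeta)$. Since $\sigma'\le1/4$,
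$$\sqrt{R(\varphi)}\le3K(d+1)s(\mathcal M)+\tfrac12\sqrt\varepsilon+O(\zeta).$$
Squaring gives the first claim for small $c_0$. ■

Tillman and Spirtes (2010) suggested that errors from ignoring causality are usually small because manipulations are unlikely to hit many children of the target. A target with many children defeats this argument. Take $n$ conditionally independent $\pm1$ children with means $\tau/(4\sqrt n)$, and manipulate each, with a fixed probability $p>0$, to have mean $1/2$. Then $\lambda\to\infty$ in probability under $Q$, so the unadjusted predictor has expected excess error at least $1/4-o(1)$. For the predictor of Theorem 6, the error is small whenever $p$ is, however many children there are.

**Corollary 9** *Fix a $d$-sparse, $\delta$-positive network and let $J=\sum_{v\in\mathbf{Ch}}s_v^2$. Put each feature in $\mathbf Z$ independently with probability $p$. The new $\delta$-positive mechanisms may be chosen adversarially given $\mathbf Z$. Then the predictor of Theorem 6 satisfies*
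$$E[R(\varphi)]\le\varepsilon+\alpha+Cp\,\min\big\{1,\;Je^{-c(1-p)J}\big\}.$$

**Proof** Let $\mathcal E$ be the event that at most $K$ features are heavy. By Theorem 6,
$$E[R(\varphi)]\le\varepsilon+\alpha+C\sum_{z\in\mathbf{Ch}}s_z^2\Pr(z\in\mathbf Z,\ \mathcal E).$$
On $\mathcal E$, (2) gives $\operatorname{gap}(\ell)\le2\sum_v\|\partial_v\ell\|=O(1)$. By Lemma 7, $\sum_{v\in\mathbf{Ch}\setminus\mathbf Z}s_v^2$ is then at most a constant $C_1$. Markov's inequality and the bound $s_v\le\log(1/\delta)$ give
$$\Pr(z\in\mathbf Z,\ \mathcal E)\le p\,e^{C_1}\prod_{v\in\mathbf{Ch}\setminus\{z\}}\big(p+(1-p)e^{-s_v^2}\big)\le Cp\,e^{-c(1-p)J}.$$
Summing gives the second term of the minimum. That term is $O(1)$ when $p\le1/2$. When $p>1/2$, we have $R\le1<2p$. ■

The order $p$ cannot be improved, by the two-variable example of section 3 with $s=1$. For fixed $p<1$, the part of the bound due to causal ignorance falls exponentially as $J$ grows.

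## 5. Conclusions

How much causality matters for prediction depends on whether the manipulated population can be observed before predictions are made. If it cannot, errors from the manipulated children add up, and in the worst case even the correct equivalence class does not improve their order. If unlabeled cases are available, the advantage of knowing the true graph is at most of the order of one manipulated link. It vanishes when the manipulated Markov blanket is large enough, and none of this requires faithfulness.

Several limitations remain. The lower bounds are worst case, so causal discovery can still help greatly in particular networks. The exponents in Theorem 6 are large, and the algorithm establishes polynomial learnability rather than a practical procedure. Its finite sample analysis covers only discrete features. We have not treated hidden common causes or targets with more than two values. Lemma 2 needs no sparsity and concerns only the training distribution, so it may be useful as a constraint in more practical adaptation methods.

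## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132, 2009.

A. Anandkumar, D. Hsu, F. Huang, and S. M. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.

G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing*, 42(2):563–578, 2013.

L. Chen, M. Zaharia, and J. Zou. Estimating and explaining model performance when both covariates and labels shift. arXiv:2209.08436, 2022.

Y. Chen and P. Bühlmann. Domain adaptation under structural causal models. *Journal of Machine Learning Research*, 22, 2021.

C. Eastwood, S. Singh, A. L. Nicolicioiu, M. Vlastelica, J. von Kügelgen, and B. Schölkopf. Spuriosity didn't kill the classifier: using invariant predictions to harness spurious features. arXiv:2307.09933, 2023.

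S. Gordon, B. Mazaheri, Y. Rabani, and L. Schulman. Causal inference despite limited global confounding via mixture models. In *Conference on Causal Learning and Reasoning*, 2023.

I. Guyon, C. Aliferis, G. Cooper, A. Elisseeff, J.-P. Pellet, P. Spirtes, and A. Statnikov. Design and analysis of the causation and prediction challenge. *Proceedings of Machine Learning Research*, 3:1–33, 2008.

J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18(2):95–138, 1977.

L. Kühne, F. Schur, and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

S. Magliacane, T. van Ommen, T. Claassen, S. Bongers, P. Versteeg, and J. M. Mooij. Domain adaptation by using causal inference to predict invariant conditional distributions. In *Advances in Neural Information Processing Systems*, 2018.

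B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995.

V. Nastl and M. Hardt. Do causal predictors generalize better to new domains? In *Advances in Neural Information Processing Systems*, 2024.

N. Pfister, E. G. Williams, J. Peters, R. Aebersold, and P. Bühlmann. Stabilizing variable selection and regression. *Annals of Applied Statistics*, 15(3):1220–1246, 2021.

J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90(3):491–515, 2003.

I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44(6):2433–2466, 2016.

A. Subbaswamy, P. Schulam, and S. Saria. Preventing failures due to dataset shift: learning predictive models that transport. In *International Conference on Artificial Intelligence and Statistics*, 2019.

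R. E. Tillman and P. Spirtes. When causality matters for prediction: investigating the practical tradeoffs. *Proceedings of Machine Learning Research*, 6, 2010.
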